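# Exact Event-Based Estimation Without Observing the Primary User: Gaussian Tags and Their Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A sensor observes a linear Gaussian plant and sends raw measurements over a channel that a primary user leaves free, independently in each slot, with known probability $\lambda$. The known Kalman-type event-based estimator needs to be told why each packet is missing. Without this information the exact filter is a Gaussian mixture of exponentially growing size. We show that, for closed-loop schedules with an even memoryless trigger, the information can be replaced by random tags carried in the header of the next delivered packet. For the exponential trigger, one bit per slot reproduces in law the estimator that observes the primary user. If $\lambda<1$, tags give an exact Kalman-type estimator for every lower semicontinuous trigger. This includes deterministic thresholds, which admit no such tags when $\lambda=1$. We then find the least ideal code length per slot among time-invariant slot-by-slot tags. For a stationary stable plant with a scalar output and communication rate $\gamma\to0$, it is asymptotic to $2\frac{1-\lambda}{\lambda}\gamma^2\ln\frac1\gamma$ under the exponential trigger. A redesigned trigger makes it exponentially small, with an exponent that is optimal for the given trigger weight. For a bounded convex threshold region with $m$ outputs, the cost per missing packet has leading term $\frac m2\ln\ln\frac1{1-\lambda}$ as $\lambda\to1$.

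***Index Terms*—**Event-based estimation; cognitive radio sensor network; packet drops; minimum mean squared error; Gaussian mixture.

## I. Introduction

An event-based sensor informs the estimator even when it sends nothing, because silence indicates a small innovation. Using this information exactly is difficult. Under a deterministic threshold the posterior is not Gaussian, and practical filters are approximations [1]–[3]. Han et al. [4] obtained an exact Kalman-type minimum mean squared error (MMSE) estimator by randomizing the threshold, so that the probability of silence is a Gaussian function of the innovation.

This solution fails when a lost packet looks the same as a silence. Kung et al. [5] proved that no event trigger then keeps the posterior Gaussian. Xu et al. [6] derived the exact estimator for the trigger of [4] as a bank of Kalman filters whose size grows exponentially with time. Triggers that ignore the measured values [7] avoid the difficulty, but their silences carry no information. Huang et al. [8] recovered a single filter in a cognitive radio sensor network by assuming that the estimator hears the primary user (PU), and so knows the cause of every absence.

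In this paper, we ask whether the estimator needs to hear the PU at all. Could the sensor explain the missing packets afterwards in a header, and how long must that header be? We are not aware of earlier work on this question.

The main challenge is that a truthful explanation does not work. The report "this slot triggered, but the packet was lost" has a non-Gaussian likelihood. Resending the lost measurements repairs this for the trigger of [4], but costs $(1-\lambda)/\lambda$ extra real vectors per packet and does not make threshold triggers Gaussian. We instead write the likelihood of an absence as a sum of Gaussian functions, and the sensor reports a randomly drawn term. Sampling a mixture label is the idea of data augmentation [9]. Exact positive decompositions into elementary functions appear in analysis [10] and in distributed simulation [11], and our two decomposition lemmas are in that spirit. The contributions are as follows.

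1. **Exact MMSE Estimator.** With tags, a single Kalman recursion is exact (**Theorem 1**). One bit per slot gives the closed-loop performance of [8] without observing the PU (**Theorem 2**). We characterize the even memoryless triggers that admit tags (**Theorem 3**).
2. **Least Header for Stochastic Triggers.** For stationary stable plants at low rates, and among time-invariant slot-by-slot tags, we find the sharp leading term of the header rate for the trigger of [4], [8] (**Theorem 4**). We also find the sharp exponent when the trigger may be redesigned (**Theorem 5**), which quantifies the obstruction in [5].
3. **Least Header for Threshold Triggers.** In the same class of tags and for every detectable plant, a bounded convex threshold region has a finite header rate when $\lambda<1$. We determine its cost in each slot up to an additive constant as $\lambda\to1$ (**Theorem 6**).

Section II gives the model. Section III derives the estimator, and Section IV studies the header rate. Section V compares the schemes, and Section VI concludes. The longer proofs are in the Appendix.

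*Notations:* $|\cdot|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $\ln^+t=\max\{\ln t,0\}$. We write $\langle z\rangle=1+\ln(1+|z|)$. Matrix inequalities refer to the semidefinite order. The letter $M$ denotes a finite constant that may change from line to line. "Lower semicontinuous" is abbreviated as l.s.c., and "a.e." refers to Lebesgue measure.

## II. Problem Formulation

### A. System Structure

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $(A,C)$ is detectable. The vectors $x_0,w_k,v_k$ are zero-mean Gaussian with covariances $\Pi_0\ge0$, $Q\ge0$, $R>0$. The channel is free when $\eta_k=1$, which has probability $\lambda\in(0,1]$, and is occupied when $\eta_k=0$. All these variables are mutually independent.

The estimator feeds back $\hat y_k^-=\mathbb E[y_k|\mathcal I_{k-1}]$, where $\mathcal I_k$ is defined below. The sensor forms $z_k=y_k-\hat y_k^-$. A *trigger* is an even Borel function $\varphi:\mathbb R^m\to[0,1]$. Using fresh private randomness, the sensor stays silent ($\varepsilon_k=0$) with probability $\varphi(z_k)$ and attempts a transmission ($\varepsilon_k=1$) otherwise. The *exponential trigger* of [4], [8] is
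$$\varphi(z)=\exp(-\tfrac12z^\top Zz),\qquad Z>0.\tag{1}$$

A packet is delivered when $\delta_k\triangleq\eta_k\varepsilon_k=1$. Both ends learn $\delta_k$, but the estimator does not observe $\eta_k$ or $\varepsilon_k$ separately. The model therefore also covers an ordinary erasure channel with acknowledgments. The likelihood of an absence is
$$\ell(z)\triangleq\Pr(\delta_k=0\mid z_k=z)=1-\lambda+\lambda\varphi(z).$$

A *factor* with center $u$ and weight $W\ge0$ is a function
$$q(z)=c\exp\big(-\tfrac12(z-u)^\top W(z-u)\big),\qquad c>0.$$
A *tagging* is a finite or countable family of factors $q_j$, with centers $u_j$ and weights $W_j$, such that
$$\sum_jq_j=\ell\quad\text{a.e.}\tag{2}$$
It is fixed in advance and may depend on $\lambda$. When $\delta_k=0$, the sensor draws the tag $J_k=j$ with probability $q_j(z_k)/\ell(z_k)$ and stores it. A delivered packet contains the current measurement and a header listing the tags stored since the previous delivery. The sensor runs no filter.

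Let $\bar{\mathcal I}_k$ consist of the variables $\delta_i$, the delivered measurements, and all tags drawn up to time $k$. The estimator's information $\mathcal I_k$ is the same, except that it omits the tags not yet delivered. Both are empty for $k=-1$. Define $\hat x_k=\mathbb E[x_k|\mathcal I_k]$ and $\hat x_k^-=\mathbb E[x_k|\mathcal I_{k-1}]$.

**Remark 1.** The form of a factor is forced if a Gaussian $z_k$ is to remain Gaussian given its tag. By Bayes' rule, the probability of that tag must be a bounded multiple of a ratio of Gaussian densities, and every such function is a factor.

### B. Problem of Interest

A *code* assigns lengths $b_j\ge0$, in nats, with $\sum_je^{-b_j}\le1$. Both ends know the number of tags in a header. Arithmetic coding therefore represents it with at most $2+\sum_ib_{J_i}/\ln2$ bits. Put $\gamma_k=\mathbb E[\delta_k]$ and $B_k=\mathbb E[(1-\delta_k)b_{J_k}]$. The communication rate and the *header rate* are
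$$\gamma\triangleq\limsup_{N\to\infty}\frac1N\sum_{k<N}\gamma_k,\qquad B\triangleq\limsup_{N\to\infty}\frac1N\sum_{k<N}B_k .$$
Thus $B$ excludes the rounding loss of at most two bits per packet.

**Problem 1.** Determine which triggers admit a tagging, and minimize $B$ over taggings and codes.

Our lower bounds start from Gibbs' inequality. With $\pi_j=\mathbb E[q_j(z_k)]$, we have $\sum_j\pi_j=1-\gamma_k$ and
$$B_k=\sum_j\pi_jb_j\ge\sum_j\pi_j\ln\frac{1-\gamma_k}{\pi_j}.\tag{3}$$

## III. Exact MMSE Estimator

**Theorem 1.** For any trigger and any tagging of it, $x_k$ given $\bar{\mathcal I}_k$ has law $\mathcal N(\bar x_k,\bar P_k)$. These quantities and the MMSE estimate $\hat x_k$ obey the following recursion, with $\bar x_0^-=\hat x_0^-=0$, $\bar P_0^-=\Pi_0$ and $\Psi_k=C\bar P_k^-C^\top+R$.

*Measurement update:*
$$(K_k,\tilde y_k)=\begin{cases}\big(\bar P_k^-C^\top\Psi_k^{-1},\ y_k\big),&\delta_k=1,\\[2pt] \big(\bar P_k^-C^\top(I+W_j\Psi_k)^{-1}W_j,\ C\hat x_k^-+u_j\big),&\delta_k=0,\ J_k=j,\end{cases}$$
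$$\bar x_k=\bar x_k^-+K_k(\tilde y_k-C\bar x_k^-),\qquad \bar P_k=(I-K_kC)\bar P_k^-,$$
$$\hat x_k=\delta_k\bar x_k+(1-\delta_k)\hat x_k^-.$$

*Time update:*
$$\bar x_{k+1}^-=A\bar x_k,\qquad\bar P_{k+1}^-=A\bar P_kA^\top+Q,\qquad\hat x_{k+1}^-=A\hat x_k.$$

*Proof.* See Appendix A. ∎

The estimator needs $\bar x_k$ only at a delivery, when it has all the tags. It therefore performs one Kalman update per elapsed slot.

**Remark 2.** Theorem 1 is consistent with [5]. Between deliveries the estimator's posterior is a mixture, and the theorem gives its mean. At each delivery the header makes the posterior Gaussian again.

For the exponential trigger with $\lambda<1$, the simplest tagging is
$$q_0=1-\lambda,\qquad q_1=\lambda\varphi.\tag{4}$$
After a failed attempt the sensor writes 0. After a silence it writes 1 with probability $\lambda$ and 0 otherwise. In effect, it attributes a fraction $1-\lambda$ of its own silences to the PU.

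**Theorem 2.** Under (1) and (4), the process $(x_k,y_k,\delta_k,\hat x_k,\bar P_k)$ has the same law as $(x_k,y_k,\eta_k\varepsilon_k,\hat x_k,P_k)$ under the closed-loop estimator of [8, Theorem 3], which observes $\eta_k$. In particular, the two schemes have the same communication rate and the same mean error covariance at every time.

*Proof.* Let $\eta_k'=1$ if $\delta_k=1$, and $\eta_k'=J_k$ otherwise. Given the past and the plant trajectory, $(\eta_k',\delta_k)$ equals $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-\lambda$, $\lambda\varphi(z_k)$, $\lambda(1-\varphi(z_k))$. These are also the probabilities for $(\eta_k,\eta_k\varepsilon_k)$.

Both centers are zero, so $\bar x_k=\hat x_k$ by induction. Theorem 1 reduces to $\hat x_k=\hat x_k^-+\delta_kK_kz_k$ with
$$K_k=\eta_k'\bar P_k^-C^\top\big(\Psi_k+(1-\delta_k)Z^{-1}\big)^{-1}.$$
This is the recursion of [8] with $\eta_k'$ in place of $\eta_k$. ∎

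Other triggers and shorter headers need infinite taggings. The constants in the next two lemmas depend only on $m$.

**Lemma 1.** Let $f>0$, and let $\ln f$ be $\Lambda$-Lipschitz on $\mathbb R^m$ with $\Lambda\ge1$. Then $f$ is a countable sum of factors $q_j$ with $W_j\ge I$, and there is a code such that
$$\sum_jb_jq_j(z)\le f(z)\big(m\ln\Lambda+M\langle z\rangle\big)\quad\text{for all }z.$$

**Lemma 2.** Let $f$ be finite and l.s.c., with $\inf f>0$.

1. The function $f$ is a countable sum of factors $q_j$ with $W_j\ge I$.
2. Suppose also that $e^{-1}\le f\le1$. Let $d(z)$ be the distance from $z$ to a given closed set, and suppose that $|\ln f(z')-\ln f(z)|\le|z'-z|$ whenever $|z'-z|<d(z)$. Then there is a code such that, wherever $d(z)>0$,
$$\sum_jb_jq_j(z)\le M\big(\langle z\rangle+\ln^+(1/d(z))\big).$$

*Proof of Lemmas 1 and 2.* See Appendix B. ∎

**Theorem 3.** Suppose that $\ell$ is not a.e. zero. A tagging exists if and only if $\ell$ agrees a.e. with an l.s.c. function that dominates some factor. In particular:

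1. If $\lambda<1$, a tagging exists if and only if $\varphi$ agrees a.e. with an l.s.c. function.
2. If $\lambda=1$ and $\varphi$ vanishes on a set of positive measure, no tagging exists.

*Proof.* A sum of factors is l.s.c. and dominates each of its terms, which gives necessity. Conversely, let $f=\ell$ a.e. be l.s.c., with $f\ge q$ for a factor $q$. Lower semicontinuity gives $f\le1$ everywhere. Apply Lemma 2 to $f/q\ge1$ and multiply each term by $q$. The products are factors.

For statement 1, the constant $1-\lambda$ is a factor, and the maximum of an l.s.c. function and $1-\lambda$ is l.s.c. Statement 2 holds because factors are strictly positive. ∎

## IV. Header Rate

Throughout this section $0<\lambda<1$, and
$$L\triangleq\ln\frac1{1-\lambda}.$$

### A. Exponential Trigger

In this subsection and the next, the plant is stable and stationary. That is, $\rho(A)<1$ and $\Pi_0=\Sigma$, where $\Sigma=A\Sigma A^\top+Q$. Put $\Pi=C\Sigma C^\top+R$. We fix $Z_0>0$ and take $Z=sZ_0$ with $s\downarrow0$. Write
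$$U(z)=\tfrac12z^\top Z_0z,\qquad\xi\sim\mathcal N(0,\Pi),\qquad\bar U=\mathbb E[U(\xi)]=\tfrac12\operatorname{tr}(\Pi Z_0).$$

**Lemma 3.** Suppose that $1-\ell\le sU$. Then $\gamma_k\le s\bar U$ and $\mathbb E|z_k|^p\le2^p\mathbb E|\xi|^p$ for all $p\ge1$. Moreover, $z_k$ converges in law to $\xi$ as $s\to0$, however the trigger, the tagging and the time $k$ are chosen for each $s$.

*Proof.* We have $z_k=y_k-\mathbb E[y_k|\mathcal I_{k-1}]$, and $y_k$ has the law of $\xi$. This gives the moment bound and $\mathbb E[z_kz_k^\top]\le\Pi$. Hence $\gamma_k\le s\bar U$.

Fix $h$. With probability at least $1-hs\bar U$, there is no delivery in the $h$ slots preceding $k$. In that case $\hat y_k^-=CA^h\hat x_{k-h}^-$, or $\hat y_k^-=0$ if $k<h$. Since $\mathbb E|\hat x_{k-h}^-|^2\le\operatorname{tr}\Sigma$ and $A^h\to0$, it follows that $\hat y_k^-\to0$ in probability. ∎

For trigger (1), Lemma 3 gives $\gamma_k=(1+o(1))\frac\lambda2\operatorname{tr}(\Pi Z)$, uniformly over times and taggings. The tagging (4) thus uses about $1/\gamma$ bits per packet. The optimal ideal length per packet tends to zero instead.

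**Theorem 4.** For a stationary stable plant and trigger (1) with $Z=sZ_0$, the infimum of $B$ over taggings and codes is
$$\big(1+o(1)\big)\,\frac{\lambda(1-\lambda)}2\operatorname{tr}\big((\Pi Z)^2\big)\ln\frac1s,\qquad s\to0 .$$
For $m=1$ this equals $(2+o(1))\frac{1-\lambda}{\lambda}\gamma^2\ln\frac1\gamma$.

*Proof.* See Appendix C. ∎

**Remark 3.** The construction has a default tag, which treats a missing packet as a silence of weight $(\lambda+O(s))Z$. Other tags occur in a fraction $O(\gamma^2)$ of the slots. These rare corrections make the recursion exact.

### B. Redesigned Trigger

On a dedicated channel, trigger (1) makes every absence worth a measurement with noise covariance $R+Z^{-1}$, and it needs no header. To keep this guarantee at delivery times on a shared channel, we require $W_j\ge Z$ for every tag. Let $B^\circ(Z)$ be the infimum of $B$ over all triggers, all taggings with this property, and all codes.

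**Theorem 5.** For a stationary stable plant and $Z=sZ_0$,
$$B^\circ(Z)=(1-\lambda)^{(1+o(1))/\rho(\Pi Z)},\qquad s\to0 .$$
The exponent is attained by the trigger
$$1-\varphi(z)=\min\Big\{1,\ \frac{1-\exp(-\frac12z^\top Zz)}{\lambda}\Big\},\tag{5}$$
whose communication rate is $(1+o(1))\frac12\operatorname{tr}(\Pi Z)$.

*Proof.* See Appendix D. ∎

Trigger (5) compensates for the PU by attempting more often. The compensation fails only for innovations so large that the attempt probability would exceed one.

### C. Threshold Trigger

We now drop the stability assumption. Let $\Omega\subset\mathbb R^m$ be nonempty, bounded, open, convex and symmetric, and let $\varphi=\mathbf 1_\Omega$. By Theorem 3, a tagging exists for every $\lambda<1$ and none exists for $\lambda=1$. The cost of approaching $\lambda=1$ is only doubly logarithmic.

**Theorem 6.** Let $(A,C)$ be detectable, let $\varphi=\mathbf 1_\Omega$, and fix $\lambda_0>0$. There is a constant $M$, depending only on the plant, $\Omega$ and $\lambda_0$, such that the following hold for every $\lambda\in[\lambda_0,1)$.

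1. Every tagging and code satisfy $B_k\ge(1-\gamma_k)\frac m2\ln^+L-M$ for all $k$.
2. Some tagging and code satisfy $B_k\le(1-\gamma_k)\frac m2\ln^+L+M$ for all $k$.

*Proof.* See Appendix E. ∎

**Remark 4.** For a stable plant, $z_k-v_k$ has a bounded second moment and is independent of $v_k$. Hence $1-\gamma_k\ge\Pr(z_k\in\Omega)$ is bounded away from zero, and the least header rate has exact order $\ln\ln\frac1{1-\lambda}$ as $\lambda\to1$.

## V. Comparison of the Schemes

The table lists exact estimators for a stationary stable plant with $m=1$ and $\gamma\to0$. Ideal lengths exclude the rounding loss.

| Scheme | Observes the PU | Kalman filters | Extra content per packet |
|---|---|---|---|
| Xu et al. [6] | No | Exponentially many | None |
| Huang et al. [8] | Yes | One | None |
| Resending lost measurements | No | One | $(1-\lambda)/\lambda$ real numbers |
| Theorem 2 | No | One | About $1/\gamma$ bits |
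| Theorem 4 | No | One | $(2+o(1))\frac{1-\lambda}\lambda\gamma\ln\frac1\gamma$ nats |
| Theorem 5 | No | One | $(1-\lambda)^{(1+o(1))/(2\gamma)}$ nats |

Each estimator is the MMSE estimator for its own information, so the errors need not agree across rows. They do agree for [8] and Theorem 2. The last two rows are asymptotic: we have optimized neither the constants in Lemma 1 nor the effort of drawing a tag from an infinite family.

## VI. Conclusion

In the closed-loop scheme of [8], observing the PU can be replaced without loss by one random bit per slot, delivered late. Within time-invariant slot-by-slot taggings, we characterized the triggers that allow an exact Kalman-type estimator and found sharp header asymptotics in three settings. It remains open whether tags that adapt to the past, or that describe several slots jointly, can be shorter. Correlated PU traffic is another direction for future work.

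## Appendix

We use two published inequalities. Let $g$ be a zero-mean Gaussian vector, and let $S_1,S_2$ be closed, symmetric, convex sets.

- **Anderson's inequality [12]:** $\Pr(g+a\in S_1)\le\Pr(g\in S_1)$ for every $a$.
- **Gaussian correlation inequality [13]:** $\Pr(g\in S_1\cap S_2)\ge\Pr(g\in S_1)\Pr(g\in S_2)$.

### A. Proof of Theorem 1

We use induction on $k$. Given $\bar{\mathcal I}_{k-1}$, the vector $\hat y_k^-=C\hat x_k^-$ is known, and $x_k\sim\mathcal N(\bar x_k^-,\bar P_k^-)$.

If $\delta_k=1$, the delivery probability $1-\ell(z_k)$ is a function of the observed $y_k$. It cancels in Bayes' rule, leaving the ordinary Kalman update.

The outcome $\delta_k=0$, $J_k=j$ has probability $q_j(y_k-\hat y_k^-)$. As a function of $y_k$, this is proportional to the likelihood of observing
$$W_j^{1/2}y_k+\nu=W_j^{1/2}\tilde y_k,\qquad\nu\sim\mathcal N(0,I).$$
The stated update follows from the identity
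$$W^{1/2}(I+W^{1/2}\Psi W^{1/2})^{-1}W^{1/2}=(I+W\Psi)^{-1}W .$$
The time update holds because $w_k$ is independent of $(x_k,\bar{\mathcal I}_k)$.

If $\delta_k=1$, then $\mathcal I_k=\bar{\mathcal I}_k$ and $\hat x_k=\bar x_k$. For $\delta_k=0$ we use the standard symmetry argument. Fix $t<k$ and condition on $\bar{\mathcal I}_t$ with $\delta_t=1$, or take $t=-1$ if there has been no delivery. The vectors
$$e_i=x_i-A^{i-t-1}\bar x_{t+1}^-,\qquad\xi_i=Ce_i+v_i,\qquad i>t,\tag{6}$$
are then jointly zero-mean Gaussian. By the induction hypothesis, $z_i=\xi_i$ for $t<i\le k$ as long as no further delivery has occurred. Conditioning on $\delta_{t+1}=\dots=\delta_k=0$ therefore reweights their law by $\prod_{i=t+1}^k\ell(\xi_i)$. This weight is even, so $e_k$ still has mean zero. Hence $\hat x_k=\hat x_k^-$. ∎

### B. Proof of Lemmas 1 and 2

*Lemma 1.* Put $\sigma=1/\Lambda$ and $r_i=|z/\sigma-i|$ for $i\in\mathbb Z^m$. Then $e^{-r_i}\le f(\sigma i)/f(z)\le e^{r_i}$. The constants
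$$a=\inf_z\sum_ie^{-r_i-r_i^2/2}>0,\qquad\bar a=\sup_z\sum_i(1+r_i)e^{r_i-r_i^2/2}<\infty$$
depend only on $m$. Define factors $q_i(z)=f(\sigma i)e^{-r_i^2/2}/(2\bar a)$, and let $G=\sum_iq_i$. Then
$$G\ge\frac a{2\bar a}f,\qquad\sum_i(1+r_i)q_i\le\frac f2,\qquad|\nabla G|\le\frac{\Lambda f}2.\tag{7}$$
Set $f_1=f-G$ and $\alpha=1-a/(2\bar a)<1$. We obtain $f/2\le f_1\le\alpha f$ and, a.e., $|\nabla f_1|\le\frac32\Lambda f\le3\Lambda f_1$. Thus $\ln f_1$ is $3\Lambda$-Lipschitz.

Repeat this step, starting from $f_0=f$. At level $t\ge0$ the spacing is $\sigma_t=3^{-t}/\Lambda$, and the factors $q_{t,i}$ have weight $\sigma_t^{-2}I\ge I$. The remainders satisfy $f_t\le\alpha^tf$, so $f=\sum_{t,i}q_{t,i}$.

The sum $\sum_i\sigma^m(1+\sigma|i|)^{-m-1}$ is bounded uniformly for $\sigma\le1$. For a suitable constant $M_0$, the lengths
$$b_{t,i}=(t+1)\ln2+m\ln(1/\sigma_t)+(m+1)\ln(1+\sigma_t|i|)+M_0$$
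therefore form a code. With $r_i=|z/\sigma_t-i|$, they satisfy
$$b_{t,i}\le m\ln\Lambda+M(t+\langle z\rangle)(1+r_i).$$
Apply (7) at each level and sum using $f_t\le\alpha^tf$. This gives the stated bound. ∎

*Lemma 2.* For $t\ge0$, define
$$\ln F_t(z)=\inf_{z'}\big(\ln f(z')+2^t|z-z'|\big).$$
This function is $2^t$-Lipschitz. Since $\ln f$ is l.s.c. and bounded below, $F_t\uparrow f$. Put $f_0=F_0/2$ and
$$f_t=(1-2^{-t-1})F_t-(1-2^{-t})F_{t-1},\qquad t\ge1 .$$
Then $\sum_tf_t=f$, $f_t\ge2^{-t-1}F_t$, and $|\nabla f_t|\le2^{t+1}F_t$ a.e. Hence $\ln f_t$ is $4^{t+1}$-Lipschitz. Applying Lemma 1 to each $f_t$ proves statement 1.

Adding $(t+1)\ln2$ to the lengths used for $f_t$ gives a single code, with
$$\sum_jb_jq_j(z)\le M\sum_t(t+\langle z\rangle)f_t(z).$$
Under the hypotheses of statement 2, $F_t(z)=f(z)$ whenever $2^td(z)\ge1$. Let $T\ge0$ be the least such $t$. Then $f_t(z)=2^{-t-1}f(z)$ for $t>T$, so $\sum_ttf_t(z)\le T+1$. This proves statement 2. ∎

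### C. Proof of Theorem 4

Let $\psi(t)=\ln(1-\lambda+\lambda e^{-t})$, so that $\ln\ell=\psi(sU)$. We have $-1<\psi'<0$, $0<\psi''\le1/4$ and $\psi'(0)=-\lambda$. Put
$$\kappa=\tfrac12\psi''(0)=\tfrac12\lambda(1-\lambda),\qquad V=\operatorname{Var}U(\xi)=\tfrac12\operatorname{tr}\big((\Pi Z_0)^2\big).$$
The claimed value is $(2\kappa V+o(1))s^2\ln(1/s)$.

*Lower bound.* We first show that, uniformly over taggings, times and factors $q\le\ell$,
$$\mathbb E[\ell(z_k)-q(z_k)]\ge(\kappa V-o(1))s^2.\tag{8}$$
Take any sequence of such choices, with $s\to0$, along which the left side divided by $s^2$ has a finite limit. Put $\Delta=\ln\ell-\ln q\ge0$ and $p_s=(\ln q+\lambda sU)/s^2$. Then $p_s$ is a polynomial of degree at most two, and
$$\Delta/s^2+p_s\to\kappa U^2\quad\text{locally uniformly.}$$

Since $\ell-q\ge\frac12(1-\lambda)\min\{\Delta,1\}$, the variables $\Delta(z_k)/s^2$ are tight. So are the variables $p_s(z_k)$. Suppose that the coefficients of $p_s$ were unbounded. After normalization, a subsequence would converge to a nonzero polynomial, which by Lemma 3 would vanish almost surely at $\xi$. This is impossible because $\Pi>0$.

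Along a subsequence, therefore, $p_s\to p$ with $p\le\kappa U^2$, and $(\ell-q)/s^2\to\kappa U^2-p$ locally uniformly. By Lemma 3 and Fatou's lemma, the limit under study is at least
$$\kappa\mathbb E[U(\xi)^2]-\mathbb E[p(\xi)].$$

Choose $S$ with $SS^\top=\Pi$ and $S^\top Z_0S$ diagonal. Let $\xi'$ be $S$ times a vector of independent uniform signs. Then $\xi'$ has the same first two moments as $\xi$, and $U(\xi')=\bar U$ always. Thus $\mathbb E[p(\xi)]=\mathbb E[p(\xi')]\le\kappa\bar U^2$, which proves (8).

Let $\omega$ denote the right side of (8). Every tag satisfies $q_j\le\ell$, so each probability $\pi_j/(1-\gamma_k)$ is at most $1-\omega$. For small $\omega$, such a distribution has entropy at least $\omega\ln(1/\omega)$. Indeed, if its largest probability is below $1/2$, its entropy is at least $\ln2$. Otherwise its entropy is at least the binary entropy of $\omega$. Now (3) and $\gamma_k\le s\bar U$ give the lower bound.

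*Upper bound.* Fix $\theta>0$ and let $t_0=s\bar U\le1$. Define
$$D(t)=\psi(t)-\psi(t_0)-\psi'(t_0)(t-t_0),\qquad\Delta=\theta s^2+D(sU).$$
Then $q_0=\ell e^{-\Delta}$ is a factor with center zero and weight $-\psi'(t_0)Z$. The remainder is $f=\ell(1-e^{-\Delta})>0$.

We check that $\ln f$ is Lipschitz uniformly for small $s$. We have
$$|\nabla\ln f|\le|\nabla\ln\ell|+|\nabla\Delta|/\Delta,$$
and the first term is at most $Mse^{-sU}|z|$, which is bounded. For the second term there are two cases.

- Where $U\le2\bar U$, we have $|\nabla\Delta|\le Ms^2$ and $\Delta\ge\theta s^2$.
- Where $U>2\bar U$, let $c=\min_{[0,2]}\psi''>0$. For $r>0$ we have $D'(t_0+r)\le\min\{r,1\}$ and, by convexity, $D(t_0+r)\ge\frac c2r\min\{r,1\}$. Hence $|\nabla\Delta|/\Delta\le2|\nabla U|/(c(U-\bar U))$, which is bounded.

Apply Lemma 1 to $f$ and add $2\ln(1/s)$ to each length. Give $q_0$ the length $-\ln(1-s^2)$. These lengths form a code, and
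$$B_k\le-\ln(1-s^2)+\mathbb E\big[f(z_k)\big(2\ln(1/s)+M_\theta\langle z_k\rangle\big)\big].$$
The function $f/s^2$ is at most $\theta+(U-\bar U)^2/8$ and converges locally uniformly to $\theta+\kappa(U-\bar U)^2$. By Lemma 3, uniformly in $k$,
$$B_k\le\big(2\theta+2\kappa V+o(1)\big)s^2\ln(1/s).$$
Letting $\theta\downarrow0$ completes the proof. ∎

### D. Proof of Theorem 5

For $g\sim\mathcal N(0,X)$ with $X>0$, diagonalization gives the standard tail exponent
$$\lim_{a\to\infty}a^{-1}\ln\Pr(U(g)>a)=-1/\rho(XZ_0).\tag{9}$$

*Lower bound.* Fix $L'>L$ and an integer $h$. Since $q_j\le1$ and $W_j\ge Z$, we have $q_j(z)\le e^{-sU(z-u_j)}$. Every trigger has $\ell\ge e^{-L}$, and $\ell\ge q_j$ a.e. Consequently, a.e.,
$$\ell(z)-q_j(z)\ge(e^{-L}-e^{-L'})\,\mathbf 1\{sU(z-u_j)>L'\}.$$

Let $k\ge h$. On the event $\eta_{k-h}=\dots=\eta_{k-1}=0$,
$$z_k=CA^h(x_{k-h}-\hat x_{k-h}^-)+g_h,\qquad g_h=v_k+\sum_{i=0}^{h-1}CA^iw_{k-1-i}.$$
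The Gaussian vector $g_h$ is independent of the first term and the channel. Anderson's inequality gives, for every $j$,
$$1-\gamma_k-\pi_j\ge\omega\triangleq(e^{-L}-e^{-L'})(1-\lambda)^h\Pr(sU(g_h)>L').$$
By (3),
$$B_k\ge(1-\gamma_k)\ln\frac{1-\gamma_k}{1-\gamma_k-\omega}\ge\omega .$$
Apply (9), and then let $h\to\infty$ and $L'\downarrow L$. The covariance of $g_h$ tends to $\Pi$, so
$$\liminf_{s\to0}s\ln B^\circ(sZ_0)\ge-L/\rho(\Pi Z_0).$$

*Upper bound.* Trigger (5) gives $\ell=\max\{e^{-L},e^{-sU}\}$. Thus $1-\ell\le sU$ and $(1-\ell)/s\to U$ locally uniformly. Lemma 3 yields the stated communication rate.

We claim that, for any tagging,
$$\Pr(sU(z_k)>L)\le\Pr(sU(\xi)>L).\tag{10}$$
Condition on $\mathcal I_{k-1}$, and let $t$ be the last delivery time. By Appendix A, $z_k$ has the law of $\xi_k$ in (6), reweighted by $\prod_{t<i<k}\ell(\xi_i)$. Write
$$\ell=\int_0^1\mathbf 1\{\ell\ge a\}\,da .$$
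Each set $\{\ell\ge a\}$ is a centered ellipsoid or all of $\mathbb R^m$. The product is therefore a mixture of indicators of symmetric convex sets. By the Gaussian correlation inequality, the reweighting does not decrease the probability of $\{sU(\xi_k)\le L\}$. The recursion gives $\bar P_{t+1}^-\le\Sigma$, so $\operatorname{Cov}(\xi_k)\le\Pi$. Anderson's inequality now proves (10).

Put $\theta=\exp\big(-L/(s\rho(\Pi Z_0))\big)$, $q_0=(1-\theta)e^{-sU}$ and $f=\ell-q_0$. Then
$$\theta(1-\lambda)\le f\le\theta+\mathbf 1\{sU>L\}.$$
By (9) and (10), $\mathbb E[f(z_k)]\le\theta^{1+o(1)}$ uniformly in $k$.

The function $f$ is Lipschitz uniformly for $s\le1$, so Lemma 1 applies with $\Lambda=M/\theta$. Its factors have weights at least $I$, and $I\ge Z$ for small $s$. Add $\ln(1/\theta)$ to their lengths, and give $q_0$ the length $-\ln(1-\theta)$. For small $s$,
$$B_k\le2\theta+M\,\mathbb E\big[f(z_k)(s^{-1}+\langle z_k\rangle)\big].$$
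Since $f\le1$ and all moments of $z_k$ are bounded, Hölder's inequality gives $\mathbb E[f(z_k)\langle z_k\rangle]\le M_p(\mathbb E[f(z_k)])^{1-1/p}$ for every $p>1$. Hence $B\le\theta^{1+o(1)}$, as required. ∎

### E. Proof of Theorem 6

The vector $z_k-v_k$ is independent of $v_k$. The density of $z_k$ is therefore bounded by the maximum density of $v_k$, for every tagging.

*Lower bound.* We may assume that $L\ge1$. Consider a factor of the tagging, with height $c$, center $u$ and weight $W$. By (2) and continuity, $c\le1$, and $q\le e^{-L}$ outside the closure of $\Omega$.

If $c\le e^{-L/2}$, then $\mathbb E[q(z_k)]\le e^{-L/2}$. Otherwise $q>e^{-L}$ on the set $\{(z-u)^\top W(z-u)<L\}$, which must lie in the closure of $\Omega$. Comparing volumes gives $W>0$ and $(\det W)^{-1/2}\le ML^{-m/2}$. The density bound then gives $\mathbb E[q(z_k)]\le ML^{-m/2}$.

In both cases $\pi_j\le ML^{-m/2}$. Statement 1 follows from (3), since $(1-\gamma_k)\ln(1-\gamma_k)\ge-1$.

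*Upper bound.* Let $d(z)$ be the distance from $z$ to $\partial\Omega$. We construct a tagging with all $W_j\ge I$, and a code, such that a.e.
$$\sum_jb_jq_j(z)\le\ell(z)\frac m2\ln^+L+M\Big(\langle z\rangle+\big(\ln^+\tfrac1{d(z)}\big)^2\Big).\tag{11}$$
For $L\le1$, Lemma 2 applied to $\ell$ does this. Assume that $L>1$.

**Step 1: Filling $\Omega$.** Let $\chi\ge\sqrt m$ be a constant to be chosen. For $t\ge0$, put
$$\sigma_t=\frac{4^{-t}}{\chi\sqrt L},\qquad N_t=\{u\in\sigma_t\mathbb Z^m\cap\Omega:\ d(u)\ge2^{-t}\}.$$
Write $r=|z-u|/\sigma_t$, and define
$$g_{t,u}(z)=c_0e^{-r^2/2},\qquad g_t=\sum_{u\in N_t}g_{t,u},\qquad G_t=\sum_{u\in N_t}(1+r)g_{t,u}.$$
Choose $c_0>0$, depending only on $m$, so that the last sum is at most $1/2$ even when taken over the whole lattice. Then $g_t\le G_t\le1/2$ and $|\nabla g_t|\le G_t/\sigma_t$.

If $z\in\Omega$ and $d(z)\ge2^{1-t}$, the nearest lattice point belongs to $N_t$. Hence
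$$g_t(z)\ge c_1\triangleq c_0e^{-m/8}.\tag{12}$$
If $z\notin\Omega$, every $u\in N_t$ has $r\ge2^t\chi\sqrt L$. Thus $G_t(z)\le M\exp(-4^t\chi^2L/4)$, where $M$ depends only on $m$. We can therefore fix $\chi$ so that, for all $L>1$,
$$\sum_tG_t(z)/\sigma_t\le\tfrac12e^{-L},\qquad z\notin\Omega,\tag{13}$$
and the series converges uniformly there.

Define
$$h_t=\prod_{i<t}(1-g_i),\qquad F=\sum_tg_th_t=1-\prod_t(1-g_t).$$
By (12), $F=1$ on $\Omega$. By (13), $F$ is continuous and at most $e^{-L}/2$ on the complement of $\Omega$, and $|\nabla F|\le e^{-L}/2$ in the interior of that complement.

**Step 2: The remainder.** Write $\ell=\lambda F+e^{-L}f$. Then $f=1$ on $\Omega$ and $1/2\le f\le1$ elsewhere. The function $f$ is l.s.c., and $|\nabla\ln f|\le1$ away from $\partial\Omega$. By Lemma 2, $e^{-L}f$ is a sum of factors whose cost is bounded by the last term of (11).

**Step 3: The main part.** We have $|\nabla\ln h_t|\le\sum_{i<t}1/\sigma_i\le1/\sigma_t$. For each $u\in N_t$, apply Lemma 1 with $\Lambda=1$ to $z'\mapsto h_t(u+\sigma_tz')$. Return to the variable $z$ and multiply the factors by $\lambda g_{t,u}$. Together they decompose $\lambda F$, and their weights are at least $I$.

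To encode $(t,u)$, add to each length
$$(t+1)\ln2+\ln|N_t|\le\frac m2\ln L+M(1+t),$$
where we used $|N_t|\le M\sigma_t^{-m}$. The cost of this part at $z$ is at most
$$\lambda F(z)\frac m2\ln L+M\sum_t(1+t)h_t(z)G_t(z).$$
Outside $\Omega$, the sum is bounded by (13). Inside $\Omega$, put $T=1+\lceil\ln^+(1/d(z))/\ln2\rceil$. By (12), $h_t\le(1-c_1)^{t-T}$ for $t\ge T$, so the sum is at most $MT^2$. Adding $\ln2$ to all lengths joins the codes of Steps 2 and 3. This proves (11).

**Step 4: Taking expectations.** Since $\Omega$ is bounded and convex, $\{d\le a\}$ has volume at most $Ma$ for $a\le1$. The density bound shows that $\mathbb E[(\ln^+(1/d(z_k)))^2]\le M$. It remains to bound $\mathbb E\langle z_k\rangle$.

All weights are at least $I$. By monotonicity of the Riccati recursion, $\bar P_k^-$ is at most the covariance of the ordinary Kalman filter with measurement noise covariance $R+I$. That covariance is bounded because $(A,C)$ is detectable. Consequently, for $1\le a\le k+1$, the vectors
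$$\xi_{k,a}=y_k-CA^{a-1}\bar x_{k-a+1}^-$$
satisfy $\mathbb E|\xi_{k,a}|^2\le M^a$, and hence $\mathbb E\langle\xi_{k,a}\rangle^2\le Ma^2$.

By Anderson's inequality, each slot has conditional delivery probability at least $c_2=\lambda_0\Pr(v_0\notin\Omega)>0$ given the past. The event that the last delivery before $k$ occurred at time $k-a$, with time $-1$ meaning none, thus has probability at most $(1-c_2)^{a-1}$. On this event $z_k=\xi_{k,a}$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle z_k\rangle\le M\sum_{a\ge1}a(1-c_2)^{(a-1)/2}<\infty,$$
uniformly in $k$ and $\lambda\ge\lambda_0$. Taking expectations in (11) and using $\mathbb E[\ell(z_k)]=1-\gamma_k$ proves statement 2. ∎
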